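# Can More Data Replace Memorization? Adding Up the Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

On long-tailed data a nearly optimal learner has to memorize labels: many of its training examples have a large memorization score (Feldman, 2020). A learner with data to spare can make every score small, simply by subsampling. We ask whether it can also make the *sum* of the scores small.

When subpopulation frequencies follow a power law with index $\sigma$, we show that the sum, in its resampling form, is conserved. For every algorithm and every sample size it equals $\sigma$ times the number of subpopulations learned. For distribution-free learning we determine the exact trade-off between total memorization and leave-one-out error, for every class. With $\kappa$ times the necessary amount of data, the least possible total is $(1+o(1))\,\mathrm{dens}/\ln\kappa$, where $\mathrm{dens}$ is the one-inclusion density. Finally, we add up the effects of the examples on the entire predictor. Unlimited data drives this total to zero exactly for classes of finite Littlestone dimension. For every other class of VC dimension $d$, the least achievable total lies between $1$ and $4d$.

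## 1 Introduction

Modern classifiers predict many of their training labels correctly only because they were trained on them. Feldman [Fel20] measured this effect for a learner $A$ and a dataset $S=(x_i,y_i)_{i\in[n]}$ by the score

$$\mathrm{mem}(A,S,i)=\Pr_{h\sim A(S)}[h(x_i)=y_i]-\Pr_{h\sim A(S^{\setminus i})}[h(x_i)=y_i],$$

where $S^{\setminus i}$ omits example $i$. He explained it by the long tail. Subpopulations that are seen once carry substantial mass, so a learner whose scores are all small gives up accuracy.

That argument concerns a learner that must make the best use of a given sample. The natural response is to collect more data. If each example is kept with probability $\gamma$ before training, then no score exceeds $\gamma$, and $1/\gamma$ times more data restores the accuracy. Yet nothing has been forgotten. The same memorization has been spread over more examples. The quantity that subsampling leaves unchanged is the *total memorization*

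$$\mathrm{Mem}(A,S)=\sum_{i\in[n]}\mathrm{mem}(A,S,i),$$

the net number of labels that the model gets right because it saw them. Can a better learner use a surplus of data to reduce this number?

### 1.1 Our contribution

We answer this question in the long-tail model and in the distribution-free model. In the first, a surplus of data does not help when the frequencies follow a power law. In the second it helps only logarithmically: halving the total requires squaring the surplus. The lower bounds apply to arbitrary learners, including those that are far from optimal.

#### 1.1.1 Overview

**Power laws.** Consider Feldman's model with a Pareto prior of index $\sigma$, so that the $k$-th largest frequency is roughly proportional to $k^{-1/\sigma}$. Zipf's law is the case $\sigma=1$. If examples are resampled instead of deleted, the scores add up to $n$ times the generalization gap. Theorem 2.1 states that, in expectation,

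$$n\cdot\text{gap}=\sigma\cdot\text{number of subpopulations learned}.$$

The identity holds for arbitrary labels and arbitrary algorithms. Once the number of subpopulations learned is fixed, regularization, privacy and extra data can only redistribute the scores.

**Distribution-free learning.** Let $\mathrm{LOO}(A,S)$ be the expected number of leave-one-out mistakes. Its minimax value for a class $F$ is the one-inclusion density $\mathrm{dens}(F)$. Theorem 3.3 extends this classical identity. For every class and every $c>0$,

$$\min_A\ \sup_{S\text{ realizable}}\big[\mathrm{Mem}(A,S)+c\cdot\mathrm{LOO}(A,S)\big]=\frac{\mathrm{dens}(F)}{\ln(1+1/c)}.$$

Theorem 3.4 derives the law $\mathrm{dens}(F)/\ln\kappa$ for i.i.d. data.

**From labels to the whole predictor.** A score looks only at the prediction on $x_i$, and a learner can lower it by treating training points specially. We therefore also sum the effects of the examples on all predictions. Any accurate learner for a class containing $k$ independent thresholds has total influence at least about $k$, whatever the sample size (Theorem 4.1). Conversely, every class of VC dimension $d$ has a proper learner whose total influence is $O(d)$ at every accuracy, even when measured in total variation. For Littlestone classes the total can be driven to zero (Theorem 4.2).

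### 1.2 Known empirical evidence

Zhang et al. [Z+23] observe that documents with many near-duplicates have low scores. Nikolaou [Nik26] finds that injecting noise lowers the mean score but slows learning. Both findings are consistent with dilution. Our results suggest comparing *sums* of scores at *equal accuracy*. We have not run that experiment.

### 1.3 Related work

The closest work is [Fel20], whose model and score we use. Assylbekov and Takhanov [AT26] correct its formula for posterior frequencies, and we do not rely on that formula. Brown et al. [B+21] measure memorization in bits. Feldman, Kornowski and Lyu [FKL25] show that the number of bits can decay like $1/n$ or faster in cluster classification. The cost of bounding each example's effect separately is studied in [DwF18, DaF20]. To our knowledge, the least achievable sum of scores has not been studied.

For the interpolating learner, Theorem 2.1 recovers the classical fact that singletons make up a $\sigma$ fraction of the observed species [Kar67]. Its limit for $\sigma<1$ reflects the discount in the Pitman–Yor prediction rule [PY97]. The proof uses a derivative identity familiar from covariance penalties [Efr04] and fingerprinting [D+15], applied here to log-frequencies. Section 3 builds on the one-inclusion algorithm [HLW94, DS14].

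Total influence in total variation is $n$ times an average sensitivity in the sense of [VY21]. A stable compression scheme [BHMZ20] bounds it by the size of the scheme. However, stable schemes of size $O(d)$ do not always exist [RC26], and proper stable schemes can need unbounded size even when $d=1$ [PC27]. The randomized schemes of [CLR24] grow with $n$. Hanneke and Wang [HW26] obtain an $O(d)$ bound for a different quantity, the evaluated conditional mutual information. Our dichotomy parallels the one for private learning [ALMM19, BLM20], and we borrow the Ramsey method of [ALMM19]. Other borrowed tools are credited where they are used.

## 2 Total Memorization under Power Laws

In this section we show that, under a power law, the total is determined by how much the algorithm learns. We then deduce a lower bound that does not depend on the sample size.

### 2.1 Preliminaries

The label set $Y$ is finite. A learner maps datasets of every size to random predictors $h:X\to Y$. We treat datasets as multisets. This loses no generality, since shuffling the input increases none of the worst-case or expected quantities that we study. Define

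$$\mathrm{LOO}(A,S)=\sum_{i}\Pr_{h\sim A(S^{\setminus i})}[h(x_i)\ne y_i].$$

Then $\mathrm{Mem}$ is $\mathrm{LOO}$ minus the expected number of training mistakes.

For $S\sim P^n$, let $\mathrm{err}_n$ be the expected test error, and let $\mathrm{gap}_n$ be the expected test error minus the expected training error. Then

$$\mathbb E\,\mathrm{LOO}=n\,\mathrm{err}_{n-1},\qquad \mathbb E\,\mathrm{Mem}=n\,\mathrm{gap}_n+n(\mathrm{err}_{n-1}-\mathrm{err}_n).\tag{1}$$

If the score resamples example $i$ instead of deleting it, the expected total is exactly $n\,\mathrm{gap}_n$. For a learner whose error does not increase with $n$, this is a lower bound on $\mathbb E\,\mathrm{Mem}$.

### 2.2 Problem setup

Fix arbitrary distributions $P_1,\dots,P_N$ on $X\times Y$, called subpopulations. Draw independent weights $p_j$ with $\Pr[p_j>t]=t^{-\sigma}$ for $t\ge1$, and put $D(j)=p_j/\sum_kp_k$. Each of the $n$ examples picks $j\sim D$ and is then drawn from $P_j$. Let $n_j$ count the examples that pick $j$.

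Write $\mathrm{acc}(h,j)$ for the accuracy of $h$ on $P_j$, and $\mathrm{acc}_j(p)$ for its expectation given the weights. Define

$$\mathrm{gap}(p)=\mathbb E\Big[\sum_j\Big(\frac{n_j}{n}-D(j)\Big)\mathrm{acc}(h,j)\ \Big|\ p\Big].$$

When the $P_j$ are point masses, as in Feldman's unstructured model, this is $\mathrm{gap}_n$. In general, $n\,\mathrm{gap}(p)$ is the sum over $i$ of the accuracy lost on the subpopulation of example $i$ when that example is resampled.

Let $p^{j\leftarrow1}$ be $p$ with its $j$-th entry lowered to the minimum value $1$. The *number of subpopulations learned* is

$$\mathrm{learned}(p)=\sum_j\big(\mathrm{acc}_j(p)-\mathrm{acc}_j(p^{j\leftarrow1})\big).$$

Thus each subpopulation counts by how much better it is predicted than it would be if it were as rare as possible.

### 2.3 The conservation law

**Theorem 2.1.** *For every $\sigma>0$, all $n$ and $N$, all subpopulations and every learner,*

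$$n\cdot\mathbb E\,\mathrm{gap}(p)=\sigma\cdot\mathbb E\,\mathrm{learned}(p).$$

*Proof.* Put $u_j=\ln p_j$. The sequence $j_1,\dots,j_n$ of chosen subpopulations has probability $\prod_iD(j_i)$. The logarithm of this probability has derivative $n_j-nD(j)$ in $u_j$. Given the sequence, the law of $h$ does not depend on $p$. Hence

$$\frac{\partial\,\mathrm{acc}_j}{\partial u_j}=\mathbb E\big[(n_j-nD(j))\,\mathrm{acc}(h,j)\mid p\big],\qquad\text{and so}\qquad n\,\mathrm{gap}(p)=\sum_j\frac{\partial\,\mathrm{acc}_j}{\partial u_j}.$$

These derivatives are bounded by $n$. The $u_j$ are independent, with density $\sigma e^{-\sigma u}$ on $[0,\infty)$. For a bounded function $a$ with bounded derivative, integration by parts gives $\mathbb E\,a'(u_j)=\sigma(\mathbb E\,a(u_j)-a(0))$. Apply this to $\mathrm{acc}_j$ with the other weights fixed, and sum over $j$. ∎

The identity holds for each fixed labeling, and therefore for any labeling prior and any label noise.

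### 2.4 From accuracy to memorization

Now let $P_j$ be the point mass at $(j,f(j))$, where $f$ is uniform on $Y^{[N]}$ and $|Y|\ge2$. Let $g_j(p)=\mathbb E_f\,\mathrm{acc}_j(p)-1/|Y|$ be the advantage over guessing.

**Corollary 2.2.** *Let $\sigma<1$ and $N\ge2$.*

*(a) Every learner satisfies $n\,\mathbb E\,\mathrm{gap}=\sigma\sum_j\mathbb E\,g_j+O_\sigma(nN^{1-1/\sigma})$.*

*(b) Suppose that $g_j(p)\ge0$ for all $j$ and $p$, and that the expected error is at most a sufficiently small $\alpha$. If $N$ is large enough in terms of $n$, $\alpha$ and $\sigma$, then $n\,\mathbb E\,\mathrm{gap}=\Omega_\sigma(\alpha^{-\sigma/(1-\sigma)})$.*

*Proof.* (a) The accuracy on an unobserved point is $1/|Y|$. So $|g_j(p^{j\leftarrow1})|$ is at most the probability of observing $j$ under these weights, which is at most $n/\max_{k\ne j}p_k$. The variable $1/\max_{k\ne j}p_k$ is the $(1/\sigma)$-th power of the minimum of $N-1$ uniform variables, so its mean is $O_\sigma(N^{-1/\sigma})$. Sum over $j$ and apply Theorem 2.1.

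(b) Truncating the weights at $(4N)^{1/\sigma}$ and applying Markov's inequality shows that $\sum_{k\ne j}p_k\le CN^{1/\sigma}$ with probability at least $1/2$, for some $C=C(\sigma)$. Let $t\le1/2$. On this event, $p_j\ge2tCN^{1/\sigma}$ implies $D(j)\ge t$. So for large $N$,

$$\mathbb E\,|\{j:D(j)\ge t\}|\ge\tfrac12(2Ct)^{-\sigma}.$$

Given $p$, the error equals $\sum_jD(j)(1-1/|Y|-g_j)$, a sum of nonnegative terms. Keeping only the $j$ with $D(j)\ge t$ gives

$$\sum_j\mathbb E\,g_j\ge\tfrac14(2Ct)^{-\sigma}-\alpha/t.$$

Take $t=C'\alpha^{1/(1-\sigma)}$ with $C'=C'(\sigma)$ large, and apply (a). ∎

For example, consider the learner that fits the $k$ most frequent points of the sample and guesses elsewhere. As $N\to\infty$, and once the sample contains $k$ distinct points, its total is $\sigma(1-1/|Y|)k$. This remains true when each of those points has been seen a million times.

## 3 The Cost of Forgetting in Distribution-Free Learning

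We now fix a class $F\subseteq Y^X$ and require accuracy on all realizable data. A dataset or distribution is realizable if some $f\in F$ labels it. From here on distributions are discrete, and our upper bounds hold dataset by dataset.

### 3.1 The one-inclusion density

Let $C\subseteq X$ be finite and let $U\subseteq F|_C$ be nonempty. An *edge in direction $x$* is a maximal set of members of $U$ that agree on $C\setminus\{x\}$. Singletons count as edges. Put

$$\mathrm{dens}(U)=\frac1{|U|}\sum_{\text{edges }e}(|e|-1),\qquad\mathrm{dens}(F)=\sup_{C,U}\mathrm{dens}(U).$$

We assume that $\mathrm{dens}(F)$ is finite. For a binary class of VC dimension $d$ it lies in $[d/2,d]$ [HLW94].

**Fact 3.1** ([HLW94, DS14]). *There is a randomized prediction rule $B$ such that every realizable set $T$ of examples at distinct points satisfies*

$$\sum_{(x,y)\in T}\Pr[B(T\setminus\{(x,y)\},x)\ne y]\le\mathrm{dens}(F).$$

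Indeed, each $U\subseteq F|_C$ meets $(|C|-\mathrm{dens}(U))|U|$ edges of $F|_C$. By the fractional form of Hall's theorem, each edge can split one unit among its members so that every member receives at least $|C|-\mathrm{dens}(F)$. The rule $B$ samples a member of the edge determined by its input, according to this split.

### 3.2 The exact trade-off

Both lower bounds below come from one calculation. Fix $C$, $U$ and a distribution $\mu$ on $\{0,1,2,\dots\}$ with finite mean. Draw $f$ uniformly from $U$, and draw independent multiplicities $\ell_x\sim\mu$. Let $S$ contain $\ell_x$ copies of $(x,f(x))$ for each $x\in C$. Let $e_x(\ell)$ be the probability that the learner errs on $x$ when $\ell_x$ is set to $\ell$ and everything else is drawn as described.

**Lemma 3.2.** *For every learner and every $c\ge0$,*

$$\mathbb E[\mathrm{Mem}+c\,\mathrm{LOO}]=\sum_{x\in C}\sum_{\ell\ge0}a_\ell\,e_x(\ell),\qquad a_\ell=(1+c)(\ell+1)\mu_{\ell+1}-\ell\mu_\ell.$$

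*Moreover, $\sum_xe_x(0)\ge\mathrm{dens}(U)$.*

*Proof.* The copies of $x$ contribute $\sum_{\ell\ge1}\ell\mu_\ell\big((1+c)e_x(\ell-1)-e_x(\ell)\big)$. This series converges absolutely, and regrouping gives the identity.

For the second claim, reveal all values of $f$ outside $x$. Then $f$ is uniform on its edge $e$ in direction $x$, and the members of $e$ have distinct values at $x$. Any prediction therefore errs with probability at least $1-1/|e|$. Average over $f$ and sum over $x$. ∎

**Theorem 3.3.** *For every class $F$ and every $c>0$,*

$$\min_A\ \sup_{S\text{ realizable}}\big[\mathrm{Mem}(A,S)+c\,\mathrm{LOO}(A,S)\big]=\frac{\mathrm{dens}(F)}{\ln(1+1/c)}.$$

*The minimum is attained by a learner whose scores on realizable datasets are all nonnegative.*

*Proof.* Put $\rho=1/(1+c)$ and $Z=\ln(1+1/c)=\sum_{j\ge1}\rho^j/j$.

For the lower bound, use Fisher's log-series distribution, $\mu_\ell=\rho^\ell/(\ell Z)$ for $\ell\ge1$. Then $a_0=1/Z$, and $a_\ell=0$ for all $\ell\ge1$. By Lemma 3.2, some dataset has value at least $\mathrm{dens}(U)/Z$. Take the supremum over $U$.

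For the upper bound, define

$$w_\ell=\frac1Z\sum_{j\ge1}\frac{\rho^j}{\ell+j}.$$

This sequence decreases from $w_0=1$. Shifting the index of summation gives

$$\ell\big((1+c)w_{\ell-1}-w_\ell\big)=1/Z\qquad(\ell\ge1).\tag{2}$$

Suppose that $x$ occurs $\ell\ge0$ times in $S$, and let $T_{-x}$ be the set of distinct examples at the other points. With probability $w_\ell$ the learner predicts $B(T_{-x},x)$. Otherwise it predicts the observed label of $x$.

For $x$ in the dataset, let $\beta_x$ be the error probability of $B(T_{-x},x)$. The learner errs on $x$ with probability $w_\ell\beta_x$. After one copy of $x$ is deleted, it errs with probability $w_{\ell-1}\beta_x$. So all scores are nonnegative, and by (2) the copies of $x$ contribute exactly $\beta_x/Z$ to the objective. Fact 3.1 gives $\sum_x\beta_x\le\mathrm{dens}(F)$. ∎

As a numerical example, suppose that a learner may make $1000\,\mathrm{dens}(F)$ leave-one-out mistakes. Taking $c=10^{-5}$ shows that its worst-case total is still at least $0.076\,\mathrm{dens}(F)$. With a factor of a million, $c=4\cdot10^{-9}$ gives at least $0.047\,\mathrm{dens}(F)$.

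### 3.3 Random datasets

By (1), the one-inclusion algorithm has $\mathrm{err}_n\le\mathrm{dens}(F)/(n+1)$. Say that a learner has *surplus $\kappa$* if $\mathrm{err}_n\le\kappa\,\mathrm{dens}(F)/(n+1)$ for all $n$ and all realizable $P$. Let $M_F(\kappa)$ be the infimum, over such learners, of $\sup_{n\ge0,\,P}\mathbb E_{S\sim P^n}\mathrm{Mem}(A,S)$.

**Theorem 3.4.** *There are absolute constants $\kappa_0$ and $C_0$ such that, for every class $F$ and every $\kappa\ge\kappa_0$,*

$$\frac{\mathrm{dens}(F)}{\ln\kappa+3\ln\ln\kappa+C_0}\ \le\ M_F(\kappa)\ \le\ \frac{\mathrm{dens}(F)}{\ln(1+\kappa)}.$$

*Proof.* The learner of Theorem 3.3 with $c=1/\kappa$ has $0\le\mathrm{Mem}\le\mathrm{dens}(F)/\ln(1+\kappa)$ and $\mathrm{LOO}\le\kappa\,\mathrm{dens}(F)/\ln(1+\kappa)$. For $\kappa\ge2$, identity (1) shows that it has surplus $\kappa$. This gives the upper bound.

For the lower bound, let $0<c<b$. Draw independent intensities $\nu_x$ with density

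$$\frac{e^{-c\nu}-e^{-b\nu}}{\nu\ln(b/c)}\qquad(\nu>0),$$

which integrates to one by Frullani's formula. Let $\ell_x\sim\mathrm{Poisson}(\nu_x)$. With $\rho=1/(1+c)$ and $r=1/(1+b)$, a Gamma integral gives $\ell\mu_\ell=(\rho^\ell-r^\ell)/\ln(b/c)$. Hence

$$a_\ell=\frac{r^\ell(1-r/\rho)}{\ln(b/c)}\ge0\qquad(\ell\ge0).$$

Given $f$, the intensities and its size, the dataset is an i.i.d. sample from a realizable distribution. So a learner with surplus $\kappa$ has $\mathbb E\,\mathrm{LOO}\le\kappa\,\mathrm{dens}(F)$. Apply Lemma 3.2, keep only the terms with $\ell=0$, and take the supremum over $U$. This yields

$$M_F(\kappa)\ge\mathrm{dens}(F)\left(\frac{b-c}{(1+b)\ln(b/c)}-c\kappa\right).$$

Put $\Lambda=\ln\kappa$, $b=\Lambda$ and $c=1/(\kappa\Lambda^2)$. The bracket becomes

$$\frac{1-O(1/\Lambda)}{\Lambda+3\ln\Lambda}-\frac1{\Lambda^2}=\frac1{\Lambda+3\ln\Lambda+O(1)}.\qquad∎$$

### 3.4 A single sample size

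Theorem 3.4 constrains the whole learning curve. Designing the learner for one sample size does not avoid the logarithmic law.

**Proposition 3.5.** *Let a binary class shatter $d+1\ge2$ points. Suppose that a learner has $\mathrm{err}_n\le\alpha\le1/64$ on every realizable distribution, and put $\kappa=\max\{2,\alpha n/d\}$. Then some realizable distribution has*

$$\mathrm{gap}_n\ge\frac{d}{256\,n\ln\kappa}.$$

*Proof.* Put $a=1/(8\ln\kappa)\le1$ and $\theta=da/(32\alpha)\ge2da$. Label the shattered points uniformly at random. Draw their frequencies from a Dirichlet distribution with parameter $a_x=a$ on $d$ of the points and $a_x=\theta-da$ on the last.

Given the sample and the labeling, a point seen $\ell_x$ times has expected frequency $(\ell_x+a_x)/(n+\theta)$. Therefore

$$n\,\mathbb E\,\mathrm{gap}_n=\sum_xa_x\Pr[h(x)\ne f(x)]-\theta\,\mathbb E\,\mathrm{err}_n.$$

Each of the first $d$ points is unobserved with probability

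$$\prod_{i=0}^{n-1}\Big(1-\frac a{\theta+i}\Big)\ge\frac12\prod_{i=1}^{n-1}\Big(1-\frac1{\theta+i}\Big)^a\ge\frac12\Big(1+\frac n\theta\Big)^{-a}\ge\frac18.$$

The last step uses $1+n/\theta\le1+256\kappa\ln\kappa\le\kappa^{10}$. An unobserved point is misclassified with probability $1/2$. So $n\,\mathbb E\,\mathrm{gap}_n\ge da/16-\theta\alpha=da/32$. ∎

## 4 Influence on the Whole Predictor

The learner of Theorem 3.3 lowers its scores by ignoring the label of $x$ when predicting on $x$, while still using that label elsewhere. In this section we use measures that rule out such special treatment. Labels are now binary. Define

$$\mathrm{Infl}(A,S)=\sum_i\sup_x\Big|\Pr_{h\sim A(S)}[h(x)=1]-\Pr_{h\sim A(S^{\setminus i})}[h(x)=1]\Big|,$$

$$\mathrm{Infl}^{\mathrm{TV}}(A,S)=\sum_i\mathrm{TV}\big(A(S),A(S^{\setminus i})\big).$$

Then $\mathrm{Mem}\le\mathrm{Infl}\le\mathrm{Infl}^{\mathrm{TV}}$. We prove the lower bound for $\mathrm{Infl}$ and the upper bounds for $\mathrm{Infl}^{\mathrm{TV}}$.

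### 4.1 Influence that no amount of data removes

Say that $F$ *contains $k$ independent thresholds* if for every $N$ there are points $x_{r,t}$, with $r\in[k]$ and $t\in[N]$, that have the following property. For all $s_1,\dots,s_k\in\{0,\dots,N\}$, some $f\in F$ satisfies $f(x_{r,t})=\mathbf 1[t>s_r]$ for all $r$ and $t$.

In model theory this configuration is called an IRD pattern [GH15]. By a theorem of Shelah (see [ALMM19]), every class of infinite Littlestone dimension contains it with $k=1$.

**Theorem 4.1.** *If $F$ contains $k$ independent thresholds, then for every learner and every $n\ge1$,*

$$\sup_{P\text{ realizable}}\big[\mathbb E_{S\sim P^n}\mathrm{Infl}(A,S)+4k\,\mathrm{err}_n\big]\ge k.$$

The proof is in Appendix A.

### 4.2 Learners with small total influence

Let $\Pi_F(n)$ be the maximum number of labelings that $F$ induces on $n$ points.

**Theorem 4.2.** *Let $\kappa>1$. In each of the following cases there is a learner such that, for every realizable $S$,*

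$$\mathrm{Infl}^{\mathrm{TV}}(A,S)\le\frac{4H}{\ln\kappa},\qquad\mathrm{LOO}(A,S)\le\frac{4\kappa H}{\ln\kappa}.$$

*(a) $F$ is arbitrary and $H=\ln\Pi_F(|S|)$. The learner is proper.*

*(b) $F$ has Littlestone dimension $L<\infty$ and $H=L+L^2\ln(L+1)$.*

The idea is to subsample at a rate that is uniform on a logarithmic scale. As in Russo's formula, the total influence is bounded by the derivative of a potential with respect to the logarithm of the rate. Averaging over the rate leaves only the range of the potential.

**Lemma 4.3.** *To each nested pair $T_1\subseteq T_0$ of realizable datasets, assign a number $\Phi(T_0,T_1)$ and a distribution $Q(T_0,T_1)$ on predictors consistent with $T_1$. Suppose that:*

- *$\Phi$ is nondecreasing in $T_0$ and nonincreasing in $T_1$;*
- *adding an example to either dataset changes $Q$, in total variation, by at most the absolute change in $\Phi$;*
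- *$\Phi\in[0,H]$ on pairs contained in $S$.*

*Then there is a learner, depending only on $Q$ and $\kappa$, that satisfies both bounds of Theorem 4.2 on $S$.*

*Proof.* Draw $\ln q_0$ uniformly from $[-\frac12\ln\kappa,0]$. Independently, draw $\ln q_1$ uniformly from $[-\ln\kappa,-\frac12\ln\kappa]$. Independently for each example, place it in both datasets with probability $q_1$, in $T_0$ alone with probability $q_0-q_1$, and in neither otherwise. Output a sample from $Q(T_0,T_1)$.

Fix $q=(q_0,q_1)$ and an index $i$, and generate $T_0,T_1$ from the other examples. Put

$$\Delta_i=\mathbb E[\Phi(T_0+i,T_1)-\Phi(T_0,T_1)],\qquad\Delta_i'=\mathbb E[\Phi(T_0+i,T_1)-\Phi(T_0+i,T_1+i)].$$

Both are nonnegative. By convexity and the triangle inequality,

$$\mathrm{TV}\big(A(S),A(S^{\setminus i})\big)\le\mathbb E_q\big[(q_0-q_1)\Delta_i+q_1(\Delta_i+\Delta'_i)\big]=\mathbb E_q[q_0\Delta_i+q_1\Delta_i'].$$

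Let $\psi(q_0,q_1)\in[0,H]$ be the expected potential when all of $S$ is subsampled. Differentiating this polynomial one example at a time gives $\partial\psi/\partial q_0=\sum_i\Delta_i$ and $\partial\psi/\partial q_1=-\sum_i\Delta'_i$. Hence

$$\sum_i\mathbb E_q[q_0\Delta_i+q_1\Delta'_i]=\mathbb E_q\Big[\frac{\partial\psi}{\partial\ln q_0}-\frac{\partial\psi}{\partial\ln q_1}\Big]\le\frac{2H}{\frac12\ln\kappa}.$$

This is the first bound.

A predictor drawn from $Q(T_0+i,T_1+i)$ is always correct on example $i$. So $A(S^{\setminus i})$ errs on that example with probability at most $\mathbb E_q[\Delta_i+\Delta'_i]$. Since $q_0,q_1\ge1/\kappa$, the second bound follows. ∎

We will use the fact that uniform distributions on nonempty finite sets $U'\subseteq U$ satisfy

$$\mathrm{TV}=1-|U'|/|U|\le\ln|U|-\ln|U'|.\tag{3}$$

*Proof of Theorem 4.2.* For (a), we build a cover from the sample as in [BNS13], and choose its representatives by a fixed order as in [SZ20]. Well-order $F$. Let $R(T_0)$ consist of the first function realizing each labeling of the points of $T_0$.

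A function that is first among those agreeing with it on $T_0$ remains first when points are added. So $R(T_0)$ grows with $T_0$.

Let $U(T_0,T_1)$ be the set of members of $R(T_0)$ that are consistent with $T_1$. It is nonempty because $T_1\subseteq T_0$, and it has at most $\Pi_F(|S|)$ elements. It grows with $T_0$ and shrinks with $T_1$. Let $Q$ be uniform on this set and put $\Phi=\ln|U(T_0,T_1)|$. By (3), Lemma 4.3 applies.

For (b), the potential is constructed in Appendix B. ∎

For example, let $F$ have VC dimension $d\ge1$, and let $n\ge2d$ and $0<\epsilon<1$. Taking $\kappa=(n/d)^\epsilon$ in (a) gives a proper learner with total influence $O(d/\epsilon)$ and error $O((d/n)^{1-\epsilon}/\epsilon)$.

### 4.3 The limit of unlimited data

Let $\iota(F)$ be the infimum of the numbers $m$ with the following property. For every $\alpha>0$, some learner and some $n$ achieve $\mathrm{err}_n\le\alpha$ and $\mathbb E\,\mathrm{Infl}\le m$ on all realizable distributions. Let $v=\limsup_n\ln\Pi_F(n)/\ln n$ be the VC density. By Sauer's lemma it is at most the VC dimension.

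**Corollary 4.4.** *Let $F$ have finite VC dimension. If its Littlestone dimension is finite, then $\iota(F)=0$. Otherwise $1\le\iota(F)\le4v$. If $F$ contains $k$ independent thresholds, then $\iota(F)\ge k$. The same statements hold with $\mathrm{Infl}^{\mathrm{TV}}$ in place of $\mathrm{Infl}$.*

*Proof.* The lower bounds follow from Theorem 4.1. For the upper bounds, apply Theorem 4.2 with $\kappa=n^{1-\epsilon}$ and use (1). Let $n\to\infty$ and then $\epsilon\to0$. ∎

**Boxes.** Axis-parallel boxes in $\mathbb R^d$ contain $2d$ independent thresholds, one on each half-axis. The smallest box containing the positive examples changes under at most $2d$ deletions. So $\iota=2d$ exactly.

**Halfspaces.** Halfspaces in $\mathbb R^d$ contain $d$ independent thresholds, on vertical lines through $d$ affinely independent points of $\mathbb R^{d-1}$. The hard-margin SVM is a stable compression scheme of size $d+1$ [BHMZ20]. So $d\le\iota\le d+1$. With any amount of data, no learner improves on the SVM's worst-case total influence by more than one.

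## 5 Discussion

Small individual scores need not mean that a model has memorized little. Under a power law, the sum of the scores is fixed by the amount learned. In distribution-free learning it decreases only logarithmically with the surplus of data. When influence on all predictions is counted, part of it remains for every class outside the Littlestone classes.

Several questions remain open. We have not determined $\iota(F)$ in general, and do not know whether it always equals the maximum number of independent thresholds. Sections 3 and 4 assume realizability, and we do not know an agnostic form of Theorem 3.3. Finally, the general learners constructed here need not be computationally efficient.

## A Proof of Theorem 4.1

Fix $\epsilon>0$ and a large integer $w$. Take points $x_{r,t}$ with $N$ sufficiently large.

**A homogeneous set.** For $m\in\{n,n+1\}$, color each set $t_1<\dots<t_m$ of indices by a table. The table has one entry for each choice of rows $r_1,\dots,r_m$, test position $i\in[m]$, and labels for the other $m-1$ points $x_{r_j,t_j}$. The entry is the probability that the learner, trained on those $m-1$ examples, predicts $1$ on $x_{r_i,t_i}$, rounded down to a multiple of $\epsilon$.

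The number of colors does not depend on $N$. Two applications of Ramsey's theorem give a set $W$ of $2kw$ indices that is homogeneous for both colorings.

Split $W$ into consecutive segments $W_1^-,W_1^+,\dots,W_k^-,W_k^+$ of size $w$. Let $P$ be uniform on the examples $(x_{r,t},0)$ with $t\in W_r^-$ and $(x_{r,t},1)$ with $t\in W_r^+$. This distribution is realizable.

Condition on the number of sampled examples in each segment. With probability $1-o(1)$ as $w\to\infty$, the sampled indices are distinct, pairwise nonadjacent in $W$, and not endpoints of segments. Assume this event.

Consider a row $r$ with $a$ negative and $b$ positive examples. They divide $W_r^-\cup W_r^+$ into nonempty gaps numbered $-a,\dots,b$, where gap $0$ separates the two labels. By homogeneity, the probability of predicting $1$ in gap $j$ is within $\epsilon$ of a number $g(j)\in[0,1]$. This number depends only on $j$, $r$ and the counts. Likewise, after deleting any one positive example of this row, the predictions in the resulting gaps are within $\epsilon$ of a single profile $g'$.

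**Influence.** Number the positive examples $1,\dots,b$ from left to right, and let $I_1,\dots,I_b$ be their terms in $\mathrm{Infl}$. Let $0\le J\le b/2$ and $1\le j\le J$.

Deleting example $j$ moves a test point from gap $j$ to gap $j-1$. Deleting example $J+j$ leaves a test point of gap $j-1$ in gap $j-1$. Therefore

$$I_j\ge g(j)-g'(j-1)-2\epsilon,\qquad I_{J+j}\ge g'(j-1)-g(j-1)-2\epsilon.$$

Summing over $j\le J$ cancels $g'$ and uses each example at most once. So $\sum_iI_i\ge g(J)-g(0)-2b\epsilon$. Symmetrically, for any $0\le J'\le a/2$, the negative examples contribute at least $g(0)-g(-J')-2a\epsilon$.

Put

$$e_r^+=\frac1{b+1}\sum_{j=0}^b(1-g(j)),\qquad e_r^-=\frac1{a+1}\sum_{j=0}^ag(-j).$$

At least half of the indices $0,\dots,b$ are admissible values of $J$, so one of them has $1-g(J)\le2e_r^+$. Similarly, some admissible $J'$ has $g(-J')\le2e_r^-$. Summing over the rows gives

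$$\mathrm{Infl}\ge k-2\sum_r(e_r^++e_r^-)-2n\epsilon.\tag{4}$$

**Error.** A test point lies in each segment with probability $1/(2k)$. Suppose it lies in a segment containing $b$ examples. By exchangeability, it falls in each of the $b+1$ gaps of that segment with probability $1/(b+1)+o(1)$. So the expected error given the counts is at least

$$\frac1{2k}\sum_r(e_r^++e_r^-)-\epsilon-o(1).$$

Multiply by $4k$, add (4), and average over the counts:

$$\mathbb E\,\mathrm{Infl}+4k\,\mathrm{err}_n\ge k-(2n+4k)\epsilon-o(1).$$

The $o(1)$ term does not depend on the profiles. Let $w\to\infty$ and then $\epsilon\to0$. ∎

## B Proof of Theorem 4.2(b)

We rank predictors by a variant of the irreducibility of [GGKM21]. Closely related rankings appear in [Lyu25, PP27]. We include the argument because we need a potential that is monotone in the dataset.

Write $\mathrm{Ldim}$ for Littlestone dimension, with $\mathrm{Ldim}(\emptyset)=-1$. For $h:X\to\{0,1\}$ and a finite set $Z\subseteq X$, let $F[h,Z]$ be the set of $f\in F$ that agree with $h$ on $Z$. For $0\le j\le L+1$, define

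$$G_j=\{h:\ \mathrm{Ldim}(F[h,Z])\ge j\ \text{ whenever }|Z|\le L+1-j\}.$$

Then $F\subseteq G_0$ and $G_{L+1}=\emptyset$. For a realizable dataset $T$, let $j(T)$ be the largest $j$ such that some member of $G_j$ is consistent with $T$. Let $U(T)$ be the set of all members of $G_{j(T)}$ that are consistent with $T$.

**Lemma B.1.** *With $j=j(T)$ and $t=L-j$, we have $|U(T)|\le(t+1)^t$.*

*Proof.* First, $\mathrm{Ldim}(G_j)\le t$. Otherwise $G_j$ shatters a tree of depth $t+1=L+1-j$. By the definition of $G_j$, the members of $F$ consistent with any branch have dimension at least $j$. Attaching their trees at the leaves gives $\mathrm{Ldim}(F)\ge L+1$, a contradiction.

Now let $V\subseteq U(T)$ be finite with $|V|\ge2$, and let $h$ be its pointwise majority. Since $h$ is consistent with $T$, it is not in $G_{j+1}$. So some set $Z$ with $|Z|\le t$ has $\mathrm{Ldim}(F[h,Z])\le j$.

At most one member of $V$ agrees with $h$ on $Z$. Indeed, suppose that two members $g,g'$ did, and let $x$ be a point where they differ. Both $F[g,Z\cup\{x\}]$ and $F[g',Z\cup\{x\}]$ have dimension at least $j$. This would give $\mathrm{Ldim}(F[h,Z])\ge j+1$.

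Hence $t\ge1$, and at some point of $Z$ at least $(|V|-1)/t$ members of $V$ disagree with $h$. At least as many agree there, since $h$ is the majority. One of these two parts has smaller dimension than $V$. Induction on the dimension gives

$$|V|\le1+t+\dots+t^{\mathrm{Ldim}(V)}\le(t+1)^t.$$

This bounds every finite subset of $U(T)$, and so bounds $U(T)$ itself. ∎

Let $Q(T_0,T_1)$ be uniform on $U(T_1)$. Put $\beta=1+L\ln(L+1)$ and

$$\Phi(T_0,T_1)=\beta\,j(T_1)+\ln|U(T_1)|.$$

By Lemma B.1, $0\le\Phi\le\beta L=H$. Neither $Q$ nor $\Phi$ depends on $T_0$.

Adding an example to $T_1$ cannot increase $j(T_1)$. If $j(T_1)$ is unchanged, then $U(T_1)$ can only shrink, and (3) bounds the change in $Q$ by the decrease in $\Phi$. If $j(T_1)$ decreases, then $\Phi$ decreases by at least $\beta-L\ln(L+1)=1$, which bounds any total variation distance. So Lemma 4.3 applies. ∎
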